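# On the Exact Convexity of Domain Randomized LQR Synthesis at Every Level of Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing global convergence guarantees for the domain randomized linear-quadratic regulator require the sampled systems to be nearly identical. We show that a suitable randomization removes this requirement. Perturb the model by a uniformly distributed element of a *complex* operator-norm ball, which amounts to coupling real simulators in pairs, and allow the controller to have memory. The expected cost is then strongly convex in the nominal closed-loop response, on the entire feasible set and at every radius. This holds in every dimension when the ball is shaped by the cost matrix. It holds for arbitrary weights on the state and input above a universal dimension, and below that dimension with a modified density. As a consequence, projected stochastic policy gradient with one fresh sample per step approaches the optimum over linear controllers of all orders. The convexity belongs to the exact expectation: averages over a large fixed sample fail to be convex with high probability. We also answer a 1999 question of Boyd on random feedback.

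## I. Introduction

Domain randomization (DR) trains one controller on a distribution of simulated systems so that it tolerates errors in the model [2]. Its standard theoretical benchmark is the domain randomized linear-quadratic regulator (DR-LQR). Nguyen-Le and Matni [1] analyze stochastic gradient descent (SGD) for this problem, with new systems drawn at every step. Their guarantee needs the support to have diameter at most $1/(50000J^6)$, where $J$ is the optimal LQR cost. They name the relaxation of this condition as their main open direction.

The distribution in DR is chosen by the designer. We ask whether it can be chosen so that no heterogeneity condition is needed, and we show that it can. The cost of a single sampled system is not convex in the nominal closed-loop response, but averaging over the unitary group compensates for its negative curvature all the way to the stability boundary.

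### A. Related Work: Policy Gradient Methods for DR-LQR

Fazel et al. [3] proved global convergence of policy gradient for a single system. Fujinami et al. extended this to a fixed sample of nearby systems, first for static gains [4] and then for policies with memory [5]. Both papers ask whether small heterogeneity is fundamental. Policy iteration methods certify stability and descent [6], [7], and the global rate in [6] assumes gradient dominance.

The global results [1], [4], [5] allow any real distribution with small support. Ours allows any radius for a designed distribution. We use the standard parameterizations by closed-loop responses [8] and disturbance feedback [9].

### B. Related Work: Random Feedback

For $\Delta$ uniform on the complex unit disc, Boyd and Barratt [10] observed that
$$\mathbb E\,|c/(1-\Delta c)|^2=-\log(1-|c|^2),$$
which is convex. Boyd [11] asked whether some distribution on matrices produces the $H_\infty$ entropy $-\log\det(I-C^*C)$ in the same way. This scalar identity is the closest precursor of our result.

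The double integrals below have the form known from chaotic scattering [12], [13]. We derive them by Schur function expansion, a technique used for related averages in [14]. The leading term in Lemma 3 was obtained diagrammatically for i.i.d. perturbations in [15]. Our contribution is the convexity inequality and its consequences.

### C. Main Contributions

- **Convexity at Every Radius:** DR-LQR with the randomization below is a strongly convex problem whenever it is feasible (Theorem 1).
- **Stochastic Policy Gradient Convergence:** Projected SGD with any minibatch size reaches relative error $\varepsilon$ against linear controllers of all orders. Every iterate stabilizes the whole ball, and the number of steps has no explicit dependence on the dimension (Theorem 2).
- **Comparison with Other Schemes:** The convexity inequality fails for fixed samples and can fail for real perturbations. Boyd's identity is achievable exactly for matrices with at most two entries (Section V).

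## II. Problem Description

Consider the system
$$x_{t+1}=\theta z_t+w_t,\qquad z_t=(x_t,u_t),\qquad \theta=[A,B],$$
with $n$ states and $m\ge1$ inputs, and put $d=n+m$. The noise is i.i.d. $\mathcal N(0,I)$. A controller $K$ is any real, causal, linear time-invariant state feedback of finite order. The cost $J(K,\theta)$ is the steady-state mean of $z_t^\top\mathcal Qz_t$, where $\mathcal Q\succeq I$. It is infinite if the loop is not internally stable.

Fix a real nominal model $\theta_0=[A_0,B_0]$, a real weight $W\succeq I$ and a radius $r>0$. With $\|\cdot\|$ the operator norm, let
$$\Theta=\{\theta_0+r\Delta W^{1/2}:\ \Delta\in\mathbb C^{n\times d},\ \|\Delta\|\le1\}.$$
A change of state coordinates covers any noise covariance $\Sigma_w\succ0$, with perturbations $r\Sigma_w^{1/2}\Delta W^{1/2}$.

A complex parameter $\theta=\theta'+i\theta''$ describes two coupled real simulators with independent noise:
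$$x^1_{t+1}=\theta'z^1_t-\theta''z^2_t+w^1_t,\qquad x^2_{t+1}=\theta''z^1_t+\theta'z^2_t+w^2_t.$$
Each runs its own copy of $K$, and $J(K,\theta)$ is the mean of their costs. For $\theta''=0$ this is the usual cost, so $\Theta$ includes every real system in the ball.

We take $\Delta$ to be the upper left $n\times d$ block of a Haar distributed $p\times p$ unitary matrix, with $p\ge d$. For $p\ge n+d$ its density on the unit ball is proportional to $\det(I-\Delta\Delta^*)^{p-n-d}$ [16]. In particular, **$p=n+d$ gives the uniform distribution on $\Theta$**. As in [1], the synthesis problem is
$$\underset{K}{\text{minimize}}\ \ J_{DR}(K):=\mathbb E\,J(K,\theta)\qquad\text{subject to}\quad\sup_{\theta\in\Theta}J(K,\theta)<\infty.\tag{DR-LQR}$$
We write $J^\star$ for its infimum.

**Assumption 1.** Either (a) $W=\mathcal Q$, or (b) $p\ge\max(2n,p_0)$, where $p_0$ is the universal constant of Proposition 2.

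The assumption does not involve $r$ or $\theta_0$. The uniform distribution satisfies (b) once $n+d\ge p_0$, and the choice $p=\max(n+d,p_0)$ always does.

Let $\zeta$ be the delay variable and $\oint$ the average over $|\zeta|=1$. Write $\|\Phi\|_2^2=\oint\|\Phi\|_F^2$ and $\|\Phi\|_\infty=\sup_{|\zeta|=1}\|\Phi\|$. The *response* $\Phi$ of a controller that stabilizes $\theta_0$ is defined by $z=\zeta\Phi w$ on the nominal system. The responses are exactly the stable real rational solutions of the affine equation [8]
$$([I,0]-\zeta\theta_0)\Phi=I.\tag{1}$$

We start from a feasible static controller $u_t=-K_0x_t$, with response $\Phi^0$. By Lemma 1 below and $H_\infty$ state-feedback theory [17], one exists whenever the problem is feasible. The policies we train are
$$u_t=-K_0x_t+\sum_{k=0}^{H-1}Y[k]\,(x_{t-k}-\theta_0z_{t-k-1}).$$
Their responses are affine in $Y$:
$$\Phi^Y=\Phi^0+\Psi\sum_kY[k]\zeta^k,\qquad\Psi=\zeta\Phi^0B_0+\begin{bmatrix}0\\I\end{bmatrix}.$$

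Let $\Lambda\ge2$ bound $\|\theta_0\|$, $\|\mathcal Q\|$, $\|W\|$, $\|K_0\|$, $\|\Phi^0\|_\infty$ and $(1-\|rW^{1/2}\Phi^0\|_\infty)^{-1}$. For a margin $\delta>0$, define
$$\mathcal Y=\{Y:\ \|rW^{1/2}\Phi^Y\|_\infty\le1-\delta,\ \ \|\Phi^Y\|_2^2\le\Lambda^5n\}.$$
By the bounded real lemma, Euclidean projection onto $\mathcal Y$ is a semidefinite program.

> **Algorithm 1: Projected DR Stochastic Gradient Descent**
>
> **Input:** memory $H$, margin $\delta$, minibatch size $M$, number of steps $N$.
>
> 1. Set $Y_0=0$.
> 2. For $t=1,\dots,N$, draw fresh systems $\theta_1,\dots,\theta_M$ and set
> $$Y_t=\operatorname{Proj}_{\mathcal Y}\Big(Y_{t-1}-\frac{16\Lambda^2}{t+1}\cdot\frac1M\sum_{i=1}^M\nabla_YJ(Y_{t-1},\theta_i)\Big).$$
>
> **Output:** $\bar Y=\frac{2}{N(N+1)}\sum_{t=1}^Nt\,Y_{t-1}$.

## III. Convexity Analysis of DR-LQR

We first reduce the problem to a function of matrices at a single frequency. We then write that function as a double integral and bound its Hessian.

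### A. The Feasible Set is Convex

For $C\in\mathbb C^{d\times n}$ with $\|C\|<1$, define
$$\Gamma(C)=\mathbb E\big[(I-\Delta C)^{-1}(I-\Delta C)^{-*}\big],\qquad f(C)=\mathbb E\|C(I-\Delta C)^{-1}\|_F^2.$$
The law of $\Delta$ is invariant under left and right unitary multiplication. Hence $f$ depends only on the singular values of $C$. Invariance under a scalar phase makes the terms of the Neumann series orthogonal, so $\Gamma(C)\succeq I$.

**Lemma 1 (Frequency Decomposition).** A controller is feasible if and only if it stabilizes $\theta_0$ and $C=rW^{1/2}\Phi$ satisfies $\|C\|_\infty<1$. In that case, with $Z=\mathcal Q^{1/2}\Phi$,
$$J(K,\theta)=\oint\|Z(I-\zeta\Delta C)^{-1}\|_F^2,\qquad J_{DR}(K)=\oint\operatorname{tr}\big(Z\,\Gamma(C)Z^*\big).\tag{2}$$

*Proof.* The perturbation multiplies the nominal closed-loop determinant by $\det(I-\zeta\Delta C(\zeta))$. If $\|C\|_\infty<1$, this factor has no zero in the closed unit disc. Otherwise a rank-one $\Delta$ of norm at most one makes it vanish on the circle.

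The perturbed loop satisfies $z=\zeta\Phi(I-\zeta\Delta C)^{-1}w$, which gives the first formula. The second follows because $\zeta\Delta$ and $\Delta$ have the same law. ∎

In particular $J_{DR}(K)\ge\|Z\|_2^2\ge\|\Phi\|_2^2\ge n$, where the last inequality uses (1). Also, every real system with $\|\Delta\|\le\rho<1$ has cost at most $J_{DR}(K)/(1-\rho)^2$.

### B. The DR-LQR Cost is a Double Integral

Below, $\iint$ denotes Lebesgue integration over $\sigma\in(0,\infty)$ and $\tau\in(0,1)$. Put $T=I-C^*C$ and
$$\Pi=\Big(\frac{1-\tau}{1+\sigma}\Big)^{p-n}\frac{\det(I-\tau T)}{\det(I+\sigma T)},\qquad\kappa=p+(p-1)\sigma-(p+1)\tau.$$

**Lemma 2 (Integral Formulas).** For $\|C\|<1$,
$$\Gamma(C)=p\iint\Pi\,\frac{\sigma(1+\sigma)(I+\sigma T)^{-1}+\tau(1-\tau)(I-\tau T)^{-1}}{(\sigma+\tau)^2},\tag{3}$$
$$f(C)=p\iint\frac{\Pi\,\kappa}{\sigma+\tau}-p.\tag{4}$$

The proof is in Appendix A.

### C. Convexity for Matched Weights

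The integrand in (4) is not convex in $C$, and $\kappa$ changes sign. The argument works because the negative curvature occurs at large $\tau$, while the weight it carries decreases in $\tau$.

**Proposition 1.** For all $p\ge d>n$, the function $f(C)-\frac18\|C\|_F^2$ is convex on $\{\|C\|<1\}$.

*Proof.* A function of the singular values is convex in the matrix if it is a convex function of $(c_1,\dots,c_n)$, invariant under permutations and sign changes [18]. So let $C$ be diagonal with entries $c_j\in(-1,1)$, and let $f''$ be the second derivative in a direction $h\in\mathbb R^n$. We must show that $f''\ge\frac14\sum_jh_j^2$.

*Step 1: the Hessian.* Put
$$\lambda_j=c_j^2,\quad y_j=1-\lambda_j,\quad u_j=\frac1{1+\sigma y_j},\quad v_j=\frac1{1-\tau y_j},\quad\ell_j=\sigma u_j+\tau v_j.$$
Then $\ell_j=(\sigma+\tau)u_jv_j$. Also $\partial_{\lambda_j}\log\Pi=\ell_j$ and $\partial_{\lambda_j}\ell_j=\ell_j(\sigma u_j-\tau v_j)$. Differentiating (4) gives
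$$f''=p\iint\frac{\Pi\kappa}{\sigma+\tau}\Big[\Big(\sum_j2c_jh_j\ell_j\Big)^2+\sum_j2h_j^2\ell_j\beta_j\Big],\tag{5}$$
where $\beta_j=1+2\lambda_j(\sigma u_j-\tau v_j)$.

Let $\psi_j=\Pi u_jv_j$. As a function of $\tau$, it is a nonnegative multiple of $(1-\tau)^{p-n}\prod_{i\ne j}(1-\tau y_i)$, so it is nonincreasing. Moreover,
$$p\iint\psi_j\kappa=\partial_{\lambda_j}f\ge1.\tag{6}$$
To see the inequality, expand $C(I-\Delta C)^{-1}$ in monomials of the $c_j$. Multiplying the $c_j$ by independent phases leaves $f$ unchanged. Averaging over those phases shows that $f$ is a power series in the $\lambda_j$ with nonnegative coefficients and linear part $\sum_j\lambda_j$.

*Step 2: bounds independent of $C$.* We have
$$\frac{\lambda_j\sigma}{1+\sigma}\le\lambda_j\sigma u_j\le\sigma,\qquad\lambda_j\tau v_j=\tau-y_j\tau(1-\tau)v_j\le\tau-y_j\tau(1-\tau).$$
Since $\lambda_j+y_j=1$, it follows that
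$$\beta_j\ge\beta:=1-2\tau+\frac{2\sigma}{1+\sigma}\,\tau(1-\tau).$$

Where $\kappa\ge0$, we drop the square in (5). Where $\kappa<0$, we bound it by $4(p-1)\sum_j\lambda_jh_j^2\ell_j^2$, using Cauchy–Schwarz and $n\le p-1$. We then use
$$\beta_j+2(p-1)\lambda_j\ell_j\le1+2p\sigma+2(p-2)\tau\le\beta+\gamma,\qquad\gamma:=2(p-1)+2p\sigma.$$
With $\kappa_-=\max(-\kappa,0)$, these bounds and (6) give
$$f''\ge\frac14\sum_jh_j^2+2p\sum_jh_j^2\iint\psi_j\varphi,\qquad\varphi:=\kappa\big(\beta-\tfrac18\big)-\kappa_-\gamma.\tag{7}$$

*Step 3: a single sign change.* Fix $\sigma$. Both $\kappa$ and $\beta$ decrease in $\tau$. Thus the set where $\kappa\ge0$ and $\beta\ge\frac18$ is an interval $[0,\tau_*]$, and $\varphi\ge0$ there.

Beyond $\tau_*$ we have $\varphi\le0$. This is clear where $\kappa\ge0$. Where $\kappa<0$, it follows from $\varphi=\kappa(\beta-\frac18+\gamma)$, since $\beta\ge-1$ and $\gamma\ge2$. As $\psi_j$ is nonincreasing,
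$$\int_0^1\psi_j\varphi\,d\tau\ge\psi_j(\sigma,\tau_*)\int_0^1\varphi\,d\tau.$$

*Step 4: the remaining integral is positive.* Direct integration gives
$$\int_0^1\kappa\big(\beta-\tfrac18\big)d\tau=\frac{p+1}6+(p-1)\Big(\sigma+\frac12\Big)\Big(\frac{\sigma}{3(1+\sigma)}-\frac18\Big)\ge\frac{5p+11}{48},$$
where we used $(\sigma+\frac12)/(1+\sigma)\ge\frac12$.

The function $\kappa_-$ vanishes unless $\alpha:=1-(p-1)\sigma$ is positive. In that case $\int_0^1\kappa_-\,d\tau=\alpha^2/(2(p+1))$. Also $\gamma\le2(p-1)(3-2\alpha)$, because $p\le2(p-1)^2$. Since $\alpha^2(3-2\alpha)\le1$, in all cases
$$\int_0^1\varphi\,d\tau\ge\frac{5p+11}{48}-\frac{p-1}{p+1}=\frac{5p^2-32p+59}{48(p+1)}.$$
The numerator has negative discriminant, so this is positive. The claim now follows from (7). ∎

### D. Convexity for Arbitrary Weights

When $W\ne\mathcal Q$, we treat $Z$ and $C$ as independent variables. The leading term of $\Gamma$ supplies curvature of order $1/p$, so we need a remainder of smaller order, uniformly up to the boundary.

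**Lemma 3 (Remainder Bound).** Let $p\ge\max(2n,10)$ and write
$$\Gamma(C)=s(C)I+E(C),\qquad s(C)=(1-\|C\|_F^2/p)^{-1}.$$
There is a universal constant $c$ such that, for $\|C\|<1$ and $k=0,1,2$, the $k$th derivative of $E$ in any direction $\dot C$ has operator norm at most $cp^{-2}\|\dot C\|_F^k$.

The proof is in Appendix B.

**Proposition 2.** There is a universal $p_0$ such that, for $p\ge\max(2n,p_0)$, the function
$$\operatorname{tr}(Z\Gamma(C)Z^*)-\tfrac18\|Z\|_F^2$$
is jointly convex in $(Z,C)$ on $\{\|C\|<1\}$.

*Proof.* Differentiate along $(\dot Z,\dot C)$, and put
$$a=\|\dot Z+(s'/s)Z\|_F,\qquad b=s\|Z\|_F\|\dot C\|_F/\sqrt p.$$
Then $(s\|Z\|_F^2)''=2sa^2+2b^2$. Since $\|C\|_F^2\le p/2$, we have $|s'/s|\le\sqrt2\,s\|\dot C\|_F/\sqrt p$. Hence $\|\dot Z\|_F^2\le(a+\sqrt2\,b)^2\le3(a^2+b^2)$. Using $s\ge1$, we obtain
$$(s\|Z\|_F^2)''\ge\tfrac13\|\dot Z\|_F^2+\tfrac1p\|Z\|_F^2\|\dot C\|_F^2.$$
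By Lemma 3,
$$|\operatorname{tr}(ZEZ^*)''|\le4cp^{-2}\big(\|\dot Z\|_F^2+\|Z\|_F^2\|\dot C\|_F^2\big).$$
For $p$ above a universal constant, the total second derivative is therefore at least $\frac14\|\dot Z\|_F^2$. ∎

**Theorem 1 (Strong Convexity at Every Radius).** Let Assumption 1 hold, and let $r$ be any radius for which (DR-LQR) is feasible. Then the feasible responses form a convex set, on which
$$J_{DR}-\tfrac18\|\mathcal Q^{1/2}\Phi\|_2^2$$
is convex. Every local minimizer over this set is global. Moreover, there is a unique $\Phi^\star\in H_2$ such that every feasible controller satisfies
$$\|\mathcal Q^{1/2}(\Phi-\Phi^\star)\|_2^2\le8\big(J_{DR}(K)-J^\star\big).\tag{8}$$

*Proof.* The feasible set is convex by (1) and Lemma 1. In case (a), the integrand of $J_{DR}$ in (2) is $r^{-2}f(rZ)$, and Proposition 1 applies. In case (b), Proposition 2 applies because $Z$ and $C$ are linear in $\Phi$.

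For feasible $\Phi,\Phi'$ and $t\in(0,1)$, convexity gives
$$\tfrac18t(1-t)\|\mathcal Q^{1/2}(\Phi-\Phi')\|_2^2\le t\big(J_{DR}(\Phi)-J^\star\big)+(1-t)\big(J_{DR}(\Phi')-J^\star\big).$$
Thus all minimizing sequences converge to a common limit $\Phi^\star$. Let $\Phi'$ run through such a sequence, divide by $t$, and let $t\to0$ to obtain (8). ∎

## IV. Convergence Analysis of SGD for DR-LQR

Two issues remain. Sample gradients are not uniformly bounded near the boundary, and Algorithm 1 has finite memory while $J^\star$ is an infimum over all orders. The margin $\delta$ handles the first, and convexity controls the price of both restrictions.

### A. Bounds on Sample Gradients

**Lemma 4 (Gradient Bound).** If $\|rW^{1/2}\Phi\|_\infty\le1-\delta$, then for every $\theta\in\Theta$ the derivative of the first expression in (2) along $\dot\Phi$ has modulus at most
$$4\Lambda^2\delta^{-3}\|\Phi\|_2\|\dot\Phi\|_2.$$

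*Proof.* Let $X=(I-\zeta\Delta C)^{-1}$, so that $\|X\|\le1/\delta$. The derivative of $\Phi X$ is $(I+\zeta r\Phi X\Delta W^{1/2})\dot\Phi X$. Since $r\|\Phi\|\le1$, its Frobenius norm is at most $2\Lambda\delta^{-2}\|\dot\Phi\|_F$. Pair it with $2\mathcal Q\Phi X$ and apply Cauchy–Schwarz. ∎

### B. Approximation by Policies with Finite Memory

**Lemma 5 (Finite Memory).** Let Assumption 1 hold. If $\delta\le1/(2\Lambda)$ and $H\ge\Lambda^6\delta^{-4}$, then
$$\min_{Y\in\mathcal Y}J_{DR}(Y)\le J^\star+4\Lambda^6\delta n.$$

*Proof.* By (2), $J_{DR}(K_0)\le\Lambda^5n$, so $0\in\mathcal Y$. Take any feasible $K$ with $J_{DR}(K)\le J_{DR}(K_0)$. Mix its response with $\Phi^0$, giving $\Phi^0$ the weight $2\Lambda\delta$, and call the result $\Phi=\sum_k\Phi[k]\zeta^k$. Then
$$\|rW^{1/2}\Phi\|_\infty\le1-2\delta,\qquad\|\Phi\|_2^2\le\Lambda^5n,\qquad J_{DR}(\Phi)\le J_{DR}(K)+2\Lambda^6\delta n.$$

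The Fejér mean $\bar\Phi=\sum_{k<H}(1-k/H)\Phi[k]\zeta^k$ is an average of frequency shifts of $\Phi$. The integrand of $J_{DR}$ in (2) is convex and has no explicit dependence on $\zeta$. By Jensen's inequality, $\bar\Phi$ obeys the same three bounds, with $J_{DR}$ read as the integral in (2).

The mean $\bar\Phi$ need not satisfy (1), so we correct it. Direct multiplication shows that
$$[\Phi^0,\ \Psi]=\begin{bmatrix}[I,0]-\zeta\theta_0\\ [K_0,I]\end{bmatrix}^{-1}.\tag{9}$$
Let $Y$ consist of the coefficients of $[K_0,I]\bar\Phi$. By (9) and (1),
$$\Xi:=\Phi^Y-\bar\Phi=\Phi^0\big(I-([I,0]-\zeta\theta_0)\bar\Phi\big)=\frac\zeta H\,\Phi^0\theta_0\sum_{k<H}\Phi[k]\zeta^k.$$
By Cauchy–Schwarz and Parseval, the last sum has operator norm at most $\sqrt H\|\Phi\|_\infty$. Therefore
$$\|rW^{1/2}\Xi\|_\infty\le\Lambda^3/\sqrt H\le\delta,\qquad\|\Xi\|_2\le\Lambda^2\|\Phi\|_2/H.$$

Apply Lemma 4 on the segment from $\bar\Phi$ to $\Phi^Y$. The cost increases by at most $8\Lambda^4\delta^{-3}\|\Phi\|_2^2/H\le2\Lambda^6\delta n$. If $J_{DR}(Y)\le J_{DR}(K_0)$, then $Y\in\mathcal Y$. Otherwise $0\in\mathcal Y$ has lower cost than $Y$. Taking the infimum over $K$ finishes the proof. ∎

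### C. Convergence of Stochastic Gradient Descent

**Theorem 2 (Global Convergence of SGD).** Let Assumption 1 hold and let $\varepsilon\in(0,1)$. Run Algorithm 1 with any $M\ge1$ and
$$\delta=\frac{\varepsilon}{8\Lambda^6},\qquad H\ge\Lambda^6\delta^{-4},\qquad N\ge\frac{2^{11}\Lambda^{15}}{\delta^6\varepsilon}.$$
Then every iterate and the output stabilize every system in $\Theta$, and
$$\mathbb E\,J_{DR}(\bar Y)\le(1+\varepsilon)J^\star.$$

*Proof.* Stability follows from Lemma 1 and the convexity of $\mathcal Y$.

By (9), $[K_0,I]\Psi=I$, so $\|\Phi^Y-\Phi^{Y'}\|_2^2\ge\|Y-Y'\|_F^2/(2\Lambda^2)$. By Theorem 1, $J_{DR}$ is $\mu$-strongly convex on $\mathcal Y$ with $\mu=1/(8\Lambda^2)$. Since $\|\Psi\|_\infty\le2\Lambda^2$, Lemma 4 bounds the squared norm of every minibatch gradient by $G^2=64\Lambda^{13}\delta^{-6}n$. Fresh sampling makes these gradients conditionally unbiased.

We now use the averaging argument of [19]. Let $Y^\circ$ minimize $J_{DR}$ on $\mathcal Y$, and put $D_t=\mathbb E\|Y_t-Y^\circ\|_F^2$. The step size is $2/(\mu(t+1))$. Strong convexity and nonexpansiveness of the projection give
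$$\mathbb E\,J_{DR}(Y_{t-1})-J_{DR}(Y^\circ)\le\frac{G^2}{\mu(t+1)}+\frac\mu4\big[(t-1)D_{t-1}-(t+1)D_t\big].$$
Multiply by $t$ and sum, so that the brackets telescope. By Jensen's inequality,
$$\mathbb E\,J_{DR}(\bar Y)-J_{DR}(Y^\circ)\le\frac{2G^2}{\mu(N+1)}\le\frac{\varepsilon n}2.$$
Lemma 5 and $J^\star\ge n$ complete the proof. ∎

The radius enters the bound only through the stability margin of $K_0$. By (8), the output responses converge in mean square to $\Phi^\star$ as $\varepsilon\to0$. We have not optimized the exponents.

## V. Comparison with Other Randomization Schemes

We now examine the single-frequency cost $f$ for other laws of $\Delta$. For unit vectors $u,v$ and $C=c\,vu^*$,
$$\|C(I-\Delta C)^{-1}\|_F^2=\frac{|c|^2}{|1-c\xi|^2},\qquad\xi=u^*\Delta v.\tag{10}$$
For $|c|,|\xi|\le1$, every second derivative of (10) in a unit direction of $c$ is at most $6|1-c\xi|^{-4}$. If $c$ and $\xi$ are real, the second derivative in the imaginary direction equals
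$$2(1-2c\xi)/(1-c\xi)^4.\tag{11}$$
We also use the fact that an entry $\xi$ of a Haar unitary of size $q$ has uniform phase and $|\xi|^2\sim\mathrm{Beta}(1,q-1)$. For $q\ge3$ and $|c|\le1$, this gives
$$\mathbb E|1-c\xi|^{-2}\le\mathbb E(1-|\xi|^2)^{-1}=\frac{q-1}{q-2}\le2.\tag{12}$$

### A. Fixed Samples

The experiments in [1] favor resampling over a fixed set of systems. The next result gives a structural difference between the two objectives. It concerns convexity only, and does not assert that descent on a fixed sample fails.

**Proposition 3.** Let $\Delta_1,\dots,\Delta_M$ be independent and uniform on the complex unit ball. With probability at least $1-3/(nd\sqrt M)$, the function $\sum_i\|C(I-\Delta_iC)^{-1}\|_F^2$ is not convex on $\{\|C\|<1\}$.

*Proof.* Put $t=nd\sqrt M$. We may assume $t>3$, so that $\eta:=1/(3\sqrt{Mt})\le\frac14$. Let $\rho=\max_i\|\Delta_i\|$, which is less than one almost surely. Then
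$$\Pr(\rho<1-\eta)=(1-\eta)^{2ndM}\le e^{-2\sqrt t/3}\le2/t.$$

Take $u,v$ to be top singular vectors of the sample of largest norm, and differentiate twice in the imaginary direction at $c=1$. If $\rho\ge1-\eta$, this sample contributes at most $-\eta^{-4}=-81M^2t^2$, by (11).

Conditionally on that sample, the others are independent and uniform on the ball of radius $\rho$. By (12) and Markov's inequality, they satisfy $\sum_i|1-\xi_i|^{-2}\le2Mt$ except with probability $1/t$. They then contribute at most $24M^2t^2$. The total is negative, and it stays negative for $c$ slightly below one. ∎

### B. Real Perturbations and Unaligned Noise

Let $n=1$ and $d=2$, and let $\Delta$ be uniform on the *real* unit disc. For real $u,v$, the variable $\xi$ has density proportional to $\sqrt{1-\xi^2}$. The expectation of (11) tends to $-\infty$ as $c\uparrow1$. So Proposition 1 can fail without the coupling between simulators.

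Weights on both sides of the response can also destroy convexity. For $n\ge2$, the function $\mathbb E|e_1^*C(I-\Delta C)^{-1}e_1|^2$ vanishes at $\frac12e_1e_2^*$ and at $\frac12e_2e_1^*$, but is positive at their midpoint. This is why we align the left factor of the perturbation with the noise covariance.

### C. Barriers and Boyd's Problem

The projection would be unnecessary for gradient flow if the expected cost blew up at the boundary, as the entropy does. No distribution gives $f$ this property beyond the smallest sizes. We have not seen the resulting answer to [11] recorded.

**Proposition 4.** Let $n,d\ge1$, and define $f$ using an arbitrary law on $\mathbb C^{n\times d}$.

1. If $\|\Delta\|\le1$ almost surely and $\max(n,d)\ge3$, then $\liminf_{c\uparrow1}f(cC)<\infty$ for some $C$ of norm one.
2. A law with $f(C)=-\log\det(I-C^*C)$ for all $\|C\|<1$ exists if and only if $nd\le2$.

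*Proof.* For the first claim, draw $u,v$ uniformly and independently. Condition on $\Delta$ and on the vector of smaller dimension. Then $\xi$ is distributed as a Haar entry of size $\max(n,d)$ times a number in $[0,1]$. By (12), the mean of $f(c\,vu^*)$ is at most 2. Fatou's lemma gives the claim.

For the second claim, suppose the identity holds. It persists when $\Delta$ is multiplied on both sides by independent Haar unitaries, so assume that the law is unitarily invariant. Put $\chi=|\Delta_{11}|^2$. Averaging (10) over the phase gives
$$\mathbb E\frac{\lambda}{|1-\lambda\chi|}=-\log(1-\lambda),\qquad0<\lambda<1.$$
The right side is locally integrable in $\lambda$, which forces $\chi\le1$ almost surely. By invariance, $\|\Delta\|\le1$ almost surely. The first claim then gives $n,d\le2$.

Comparing power series gives $\mathbb E\chi=\frac12$. If $n=d=2$, then $\mathbb E\|\Delta\|_F^2=2$, so $\Delta$ is Haar unitary. But then $f(\sqrt\lambda I)=2\lambda/(1-\lambda)$, which differs from $-2\log(1-\lambda)$.

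Conversely, take $\Delta$ uniform on the disc if $nd=1$, and uniform on the unit sphere of $\mathbb C^2$ if $nd=2$. Every $C$ then has rank at most one and $|\xi|^2$ is uniform on $[0,1]$, so (10) gives the identity. ∎

## VI. Conclusions and Future Work

Small heterogeneity is not needed for global convergence in DR-LQR when the randomization and the policy class are designed together. With paired simulators and disturbance feedback, the expected cost is strongly convex on the whole feasible set, and SGD with fresh samples optimizes it directly.

The theorems do not cover optimization restricted to static gains, real perturbations or structured physical parameters. We have not computed $p_0$. Two questions remain open: whether the uniform distribution gives convexity for arbitrary weights in every dimension, and whether Proposition 1 holds for every unitarily invariant law on the unit ball.

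## References

[1] A. Nguyen-Le and N. Matni, "On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis," arXiv:2603.14197, 2026.

[2] J. Tobin et al., "Domain randomization for transferring deep neural networks from simulation to the real world," *IROS*, 2017.

[3] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[4] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Policy gradient for LQR with domain randomization," arXiv:2503.24371, 2025.

[5] T. Fujinami, B. D. Lee, A. Tsiamis, N. Matni, and G. J. Pappas, "Policy gradient over history-dependent policy classes for LQR with domain randomization," arXiv:2609.16300, 2026.

[6] A. Pasdar and F. Adib Yaghmaie, "Policy iteration for domain randomized linear quadratic systems," arXiv:2609.04794, 2026.

[7] H. Modares, "Data-driven LQR with uncertainty refinement and domain randomization, Part II," arXiv:2610.33795, 2026.

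[8] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[9] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh, "Online control with adversarial disturbances," *ICML*, 2019.

[10] S. Boyd and C. Barratt, *Linear Controller Design: Limits of Performance*. Prentice Hall, 1991.

[11] S. Boyd, "Entropy and random feedback," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999, pp. 71–74.

[12] J. Verbaarschot, H. Weidenmüller, and M. Zirnbauer, "Grassmann integration in stochastic quantum physics: The case of compound-nucleus scattering," *Phys. Rep.*, vol. 129, 1985.

[13] Y. Fyodorov, D. Savin, and H.-J. Sommers, "Scattering, reflection and impedance of waves in chaotic and disordered systems with absorption," *J. Phys. A*, vol. 38, 2005.

[14] Y. Fyodorov and B. Khoruzhenko, "On absolute moments of characteristic polynomials of a certain class of complex random matrices," *Commun. Math. Phys.*, vol. 273, 2007.

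[15] Y. Ahmadian, F. Fumarola, and K. D. Miller, "Properties of networks with partially structured and partially random connectivity," *Phys. Rev. E*, vol. 91, 012820, 2015.

[16] B. Collins, "Product of random projections, Jacobi ensembles and universality problems arising from free probability," *Probab. Theory Relat. Fields*, vol. 133, 2005.

[17] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[18] A. S. Lewis, "The convex analysis of unitarily invariant matrix functions," *J. Convex Anal.*, vol. 2, 1995.

[19] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[20] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press, 1995.

## Appendix

### A. Proof of the Integral Formulas

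Pad $C$ with zeros to size $p\times p$. Let $U$ be the Haar unitary containing $\Delta$, and put $X=(I-UC)^{-1}$. The first $n$ rows of $X$ are the original resolvent $(I-\Delta C)^{-1}$ followed by zeros. Hence $\Gamma$ is the upper left block of $\mathbb EXX^*$. Also $X=I+UCX$ and $\mathbb EX=I$, so
$$\operatorname{tr}\mathbb EXX^*=p+f(C).\tag{13}$$

We work with general $p\times p$ matrices $C$ with $\|C\|<1$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $C^*C$, and define $y_j,u_j,v_j,\ell_j$ as in Proposition 1. Then $\Pi=\prod_{j\le p}u_j/v_j$.

*Step 1: a potential.* We claim that
$$L(C):=\mathbb E|\operatorname{tr}\log(I-UC)|^2=\iint\frac{\Pi(C)-\Pi(0)}{(\sigma+\tau)^2}.\tag{14}$$

Let $s_{ab}$ be the Schur polynomial of the hook partition $(a+1,1^b)$, where $a\ge0$ and $0\le b<p$. Put $k=a+b+1$. We use three standard identities [20, Ch. I]:
$$\sum_j\lambda_j^k=\sum_{a+b+1=k}(-1)^bs_{ab}(\lambda),\qquad s_{ab}(1^p)=\frac{(p+a)!}{k\,a!\,b!\,(p-1-b)!},$$
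$$\prod_j\frac{1+t\lambda_j}{1-s\lambda_j}=1+(s+t)\sum_{a,b}s_{ab}(\lambda)s^at^b.$$

Schur polynomials are irreducible characters. By Schur orthogonality, the functions $U\mapsto s_{ab}(UC)$ are orthogonal, with squared norms $s_{ab}(\lambda)/s_{ab}(1^p)$. Expanding the logarithm therefore gives
$$L(C)=\sum_{a,b}\frac{a!\,b!\,(p-1-b)!}{k\,(p+a)!}\,s_{ab}(\lambda).\tag{15}$$

Let $w_{ab}=\sigma^a(1+\sigma)^{-p-a-1}\tau^b(1-\tau)^{p-1-b}$. Two beta integrals give
$$\iint w_{ab}=\frac{a!\,b!\,(p-1-b)!}{p\,(p+a)!}.$$
Differentiation gives
$$\partial_\sigma\frac{\sigma(1+\sigma)w_{ab}}{\sigma+\tau}+\partial_\tau\frac{\tau(1-\tau)w_{ab}}{\sigma+\tau}=\Big(\frac k{\sigma+\tau}-p\Big)w_{ab}.$$
The boundary terms vanish, so $\iint w_{ab}/(\sigma+\tau)$ equals the coefficient in (15).

The generating function with $s=\sigma/(1+\sigma)$ and $t=\tau/(1-\tau)$ gives
$$\sum_{a,b}w_{ab}\,s_{ab}(\lambda)=\frac{\Pi(C)-\Pi(0)}{\sigma+\tau}.$$
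All terms are nonnegative, so Tonelli's theorem proves (14).

Locally uniformly in $C$, the $C$-derivatives of $\Pi$ are bounded, are $O(\sigma+\tau)$ near the origin, and are $O(\sigma^{-p})$ at infinity. Since $p\ge2$, this justifies differentiation under the integral here and in Proposition 1.

*Step 2: differentiation.* By unitary invariance it suffices to evaluate $\mathbb EXX^*$ at a diagonal $C$. There it is diagonal, by conjugation with diagonal phases. Since $\partial_{C_{ji}}\operatorname{tr}\log(I-UC)=-(XU)_{ij}$,
$$(\mathbb EXX^*)_{ii}=\sum_j\partial_{C_{ji}}\partial_{\bar C_{ji}}L.$$
At a diagonal $C$, differentiation of the two determinants in $\Pi$ gives
$$|\partial_{C_{ji}}\log\Pi|^2=\mathbf 1_{i=j}\,\lambda_i\ell_i^2,\qquad\partial_{C_{ji}}\partial_{\bar C_{ji}}\log\Pi=\sigma(1+\sigma)u_iu_j+\tau(1-\tau)v_iv_j.$$
Hence $(\mathbb EXX^*)_{ii}=F(y_i)$, where, with $u=(1+\sigma y)^{-1}$ and $v=(1-\tau y)^{-1}$,
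$$F(y)=\iint\frac{\Pi}{(\sigma+\tau)^2}\Big[(1-y)(\sigma u+\tau v)^2+\sigma(1+\sigma)u\sum_ju_j+\tau(1-\tau)v\sum_jv_j\Big].$$

*Step 3: integration by parts.* We have $\Pi\sum_ju_j=(p+\sigma\partial_\sigma)\Pi$ and $\Pi\sum_jv_j=(p-\tau\partial_\tau)\Pi$. Using $(1+\sigma)u-(1-\tau)v=(1-y)(\sigma+\tau)uv$, we also have
$$\partial_\sigma\frac{\sigma^2(1+\sigma)u}{(\sigma+\tau)^2}-\partial_\tau\frac{\tau^2(1-\tau)v}{(\sigma+\tau)^2}=\frac{(1-y)(\sigma u+\tau v)^2}{(\sigma+\tau)^2}.$$
So the terms in the integrand of $F(y)$ without the factor $p$ add up to
$$\partial_\sigma\frac{\Pi\sigma^2(1+\sigma)u}{(\sigma+\tau)^2}-\partial_\tau\frac{\Pi\tau^2(1-\tau)v}{(\sigma+\tau)^2}.$$
For $y\in\{0,y_1,\dots,y_p\}$ the boundary terms vanish, because $(1+\sigma)\Pi\to0$ as $\sigma\to\infty$ and $\Pi v$ is bounded. Therefore
$$F(y)=p\iint\Pi\,\frac{\sigma(1+\sigma)u+\tau(1-\tau)v}{(\sigma+\tau)^2}.\tag{16}$$

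Taking $y=y_i$ proves (3). Now sum (16) over $y=y_1,\dots,y_p$ and compare with the definition of $F(0)$. Using (16) once more at $y=0$, we obtain
$$\operatorname{tr}\mathbb EXX^*=p\Big(F(0)-\iint\Pi\Big)=p\iint\Pi\Big(\frac{p(1+\sigma-\tau)}{\sigma+\tau}-1\Big).$$
Together with (13), this is (4). ∎

### B. Proof of the Remainder Bound

All implied constants below are universal. Normalize $\|\dot C\|_F=1$ and let
$$T(\epsilon)=I-(C^*+\epsilon\dot C^*)(C+\epsilon\dot C).$$
Substitute $\sigma=\rho z$ and $\tau=\rho(1-z)$ in (3). This gives $\Gamma=p\int\Pi S\,dz\,d\rho$, where
$$S=z(1+\sigma)(I+\sigma T)^{-1}+(1-z)(1-\tau)(I-\tau T)^{-1}.$$
We split the integral at a small universal constant $\rho_0$.

*The region $\rho\ge\rho_0$.* Put $\omega=(1-\tau)/(1+\sigma)\le(1+\rho)^{-1}$. At $\epsilon=0$ we have $0\preceq T\preceq I$. The two resolvents then have norms at most $1$ and $(1-\tau)^{-1}$, so $\Pi\le\omega^{p-n}$ and $\|S\|\le1/\omega$.

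Each of the first two derivatives in $\epsilon$ costs a factor $O(p/\omega)$. The contribution of this region to $\Gamma$ and to its first two derivatives is thus
$$O\Big(p^3\int_{\rho_0}^\infty(1+\rho)^{3-p/2}d\rho\Big)=O(p^{-2}).$$

*The region $\rho\le\rho_0$.* Here $z$ ranges over all of $(0,1)$, and we allow complex $|\epsilon|\le\frac1{10}$. Then $\|I-T\|\le1.21$. Put $t_k=p-n+\operatorname{tr}T^k$. Since $p\ge2n$, we have $\operatorname{Re}t_1\ge p/3$ and $t_2=O(p)$. Taylor expansion gives
$$\log\Pi=-\rho t_1+\tfrac12(2z-1)\rho^2t_2+O(p\rho^3),\qquad S=I+(2z-1)\rho(I-T)+O(\rho^2).$$

Choose $\rho_0$ small enough that these expansions hold and $|\log\Pi+\rho t_1|\le p\rho/6$. Then
$$\Pi S=e^{-\rho t_1}\Big[I+(2z-1)\big(\rho(I-T)+\tfrac12\rho^2t_2I\big)\Big]+O\big((\rho^2+p\rho^3+p^2\rho^4)e^{-p\rho/6}\big).$$
The term containing $2z-1$ integrates to zero. This region therefore contributes $(p/t_1)I+O(p^{-2})$, uniformly in $|\epsilon|\le\frac1{10}$.

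The error is holomorphic in $\epsilon$, so Cauchy's estimates bound its first two derivatives at zero by $O(p^{-2})$ as well. Finally, $p/t_1=s(C+\epsilon\dot C)$ for real $\epsilon$. Adding the two regions proves the lemma. ∎
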